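# Minimax ℓ_q risk in ℓ_p balls beyond the first order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a normal mean vector lie in an $\ell_p$ ball $\sum_i|\theta_i|^p\le n\eta$ with $1/n\le\eta=o(1)$. For $0\le p\le q$ and bounded $q\ge1$, we determine the minimax $\ell_q$ risk with uniform relative error $o(1/\log(1/\eta))$. The answer is the value of a decision problem with a single Poisson observation, and a smoothed threshold estimator tuned to the ball attains it. We solve the Poisson problem for $\ell_0$ balls, for two ranges of radii when $0<p<q$ are fixed, and for weak balls with $p$ bounded away from $q$.

**Contents.** 1. Introduction. 2. Higher-order minimax risk for sparse vectors. 3. Proofs. References.

## 1. Introduction

We study how accurately a sparse vector can be estimated in standard normal noise. Put $\lambda=\sqrt{2\log(1/\eta)}$. Donoho and Johnstone (1994) found the minimax $\ell_q$ risk in small $\ell_p$ balls up to a factor $1+o(1)$, provided that the ball holds a growing number of spikes of height $\lambda$. Johnstone (1994b) treated weak balls. Zhang (2012) removed the growth condition and made the approximation for strong balls uniform in $(q,p,\eta)$. Work on adaptation, such as Abramovich et al. (2006) and Jiang and Zhang (2013), uses the same first-order benchmark.

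That benchmark converges slowly and does not separate soft from hard thresholding. More is known for $p=0$ and $q=2$. Johnstone (1994a) expanded the minimax risk beyond the first order when a small fraction of the means is nonzero, and showed that soft thresholding is not second-order minimax. The idea of placing the least favorable spike about $\sqrt{2\log\lambda}$ below the threshold comes from that work. For $s$-sparse vectors with a large signal-to-noise ratio and $\eta=s/n$, Guo, Weng and Maleki (2022, Theorem 6) obtained the risk $s\{\lambda^2-(2+o(1))\lambda\sqrt{2\log\lambda}\}$ and showed that hard thresholding attains it. We know of no corresponding expansion for $\ell_p$ balls with $p>0$, for weak balls, or for $q\ne2$.

This paper reduces the relative error in Zhang's theorem from $o(1)$ to $o(\lambda^{-2})$ for $1/n\le\eta=o(1)$, with the same uniformity in $(q,p)$. For squared error, this is $o(1)$ per spike. The relative error in the two-term expansion above is $o(\sqrt{\log\lambda}/\lambda)$. At the finer scale hard thresholding ceases to be optimal, and we find its exact deficiency in the cases of Corollary 2. Our estimators use $(q,p,\eta)$; we do not study adaptation.

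Section 2 contains the results and Section 3 the proofs.

We write $Z$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $\bar\Phi=1-\Phi$. The relation $x\approx y$ means $x/y\to1$. To *clip* a number to an interval is to replace it by the nearest point of the interval. Hard thresholding is $h_t(x)=xI\{|x|>t\}$.

## 2. Higher-order minimax risk for sparse vectors

Let $X\sim N(\theta,I_n)$. We use the total risk, which is $n$ times that of Zhang (2012):
$$R(\theta,\delta)=\sum_{i=1}^nE_\theta|\delta_i(X)-\theta_i|^q,\quad R(\Theta,\delta)=\sup_{\theta\in\Theta}R(\theta,\delta),\quad \mathscr R(\Theta)=\inf_\delta R(\Theta,\delta).$$
With $0^0=0$ and $|\theta|_{(1)}\ge\dots\ge|\theta|_{(n)}$, the strong and weak balls are
$$\Theta_{p,\eta}=\Big\{\theta:\sum_i|\theta_i|^p\le n\eta\Big\},\qquad \Theta^*_{p,\eta}=\big\{\theta:|\theta|_{(j)}\le(n\eta/j)^{1/p}\ \forall j\big\}.$$
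A length-normalized radius $C$ corresponds to $\eta=C^p$, or to $\eta=C$ if $p=0$. Fix $q^*<\infty$ and $\eta_n\to0$. Unless $p$ and $q$ are declared fixed, limits as $n\to\infty$ are uniform over
$$1\le q\le q^*,\qquad 0\le p\le q,\qquad 1/n\le\eta\le\eta_n.\tag{2.1}$$
For weak balls we also require $0<p\le q-\epsilon_*$ with a fixed $\epsilon_*>0$.

Let $\Theta$ be either ball. Define the effective number of spikes $m$ and the threshold $\tau>1$ by
$$Q(x)=\max_{\theta\in\Theta}\sum_i(|\theta_i|\wedge x)^q,\qquad m=Q(\lambda)/\lambda^q,\qquad 2n\tau\varphi(\tau)=qm.$$
Zhang's approximation is $\mathscr R(\Theta)\approx Q(\lambda)$. Let $\mu_t$ maximize $g_t(x)=x^q\Phi(t-x)$ over $x\ge0$, and put
$$\mu=\mu_\tau,\quad a=\tau-\mu,\quad \Delta=m\tau^{q-2},\quad \Lambda=\frac m{\tau a},\quad \gamma=(q-1)\Big\{\frac{\Gamma'(q)}{\Gamma(q)}-\Gamma'(1)\Big\}.$$
We shall see that $\tau\approx\lambda$ and $a\approx\sqrt{2\log\lambda}$. For $\theta\in\Theta_+=\Theta\cap[0,\mu]^n$ and real $u$, define
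$$G(\theta)=\sum_ig_\tau(\theta_i),\qquad d(\theta)=\frac1{\tau\Delta}\sum_i\theta_i^q\varphi(\tau-\theta_i),$$
$$F(\theta,u)=G(\theta)+\Delta\big\{(u-\gamma)d(\theta)+qe^{-u}\big\}.$$
Here $G$ is the loss from signals that stay below $\tau$. Moving the threshold to $\tau+u/\tau$ adds $u\Delta d$, false alarms then cost $q\Delta e^{-u}$, and smoothing the threshold saves $\gamma\Delta d$.

Our approximation to the minimax risk is
$$r(\Theta)=\inf_{u(\cdot)}\ \sup_{\theta\in\Theta_+}EF\big(\theta,u(\Pi_\theta)\big),\qquad \Pi_\theta\sim\text{Poisson}\big(\Lambda d(\theta)\big),\tag{2.2}$$
where $u(\cdot)$ ranges over bounded real sequences. Put $G^*=\max_{\Theta_+}G$ and
$$H(d)=\inf_u\{(u-\gamma)d+qe^{-u}\}=d\{1-\gamma+\log(q/d)\},\qquad H(0)=0.$$
Then
$$\underline r:=\max_{\theta\in\Theta_+}\{G(\theta)+\Delta H(d(\theta))\}\ \le\ r(\Theta)\ \le\ \inf_{u\in\mathbb R}\max_{\theta\in\Theta_+}F(\theta,u).\tag{2.3}$$

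To define the estimator, let $w(v)=1/(1+e^{-v/(q-1)})$ for $q>1$ and $w(v)=I\{v\ge0\}$ for $q=1$. This is the shape of the Bayes rule for a two-point prior, as in Donoho and Johnstone (1994). With $\omega=\tau^{-1/2}$, set
$$W_u(y)=\begin{cases}0,&y\le\tau-\omega,\\ w(\tau(y-\tau)-u),&|y-\tau|<\omega,\\ 1,&y\ge\tau+\omega,\end{cases}\qquad \delta_u(x)=\mathrm{sgn}(x)(|x|-a)W_u(|x|),$$
$$\hat\theta_i=\delta_{u(N_i)}(X_i),\qquad N_i=\#\{j\ne i:|X_j|>\tau\}.\tag{2.4}$$

### 2.1. Strong ℓ_p balls

**Theorem 1.** *Let $\Theta=\Theta_{p,\eta}$. Uniformly over (2.1),*
$$\mathscr R(\Theta)=r(\Theta)\{1+o(\lambda^{-2})\}.$$
*For a suitable $u(\cdot)$ depending only on $(q,p,\eta,n)$, the estimator (2.4) has maximum risk $r(\Theta)\{1+o(\lambda^{-2})\}$.*

Two simpler approximations follow. The second is Zhang's formula with a corrected spike height.

**Corollary 1.** *Let $\Theta=\Theta_{p,\eta}$. Uniformly over (2.1),*
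$$\mathscr R(\Theta)=G^*\{1+O(\lambda^{-2})\}=Q\big(\lambda-\sqrt{2\log\lambda}\big)\Big\{1+O\Big(\frac1{\lambda\sqrt{\log\lambda}}\Big)\Big\}.$$
*If instead $p>0$ and $0<\eta<1/n$, the zero estimator is minimax within a factor $1+o(1/\log n)$.*

**Corollary 2.** *Let $\Theta=\Theta_{p,\eta}$ satisfy (2.1) with fixed $p<q$. Consider the following cases.*

- *(a) $p=0$. Put $d_0=q$.*
- *(b) $p>0$ and $\Lambda\to\infty$. Put $d_0=q-p$.*
- *(c) $p>0$, $\Lambda\to0$ and $n\eta/\mu^p=k+y^p$, where $k\ge1$ is an integer and $y$ stays in a compact subset of $(0,1)$. Put $d_0=qk(1-y^{q-p})/(k+y^q)$.*

*In each case*
$$\mathscr R(\Theta)=G^*+\{H(d_0)+o(1)\}\Delta,$$
*and (2.4) attains this risk with the constant $u=\log(q/d_0)$. If $q>1$, then*
$$\inf_{t\ge0}R(\Theta,h_t)=\mathscr R(\Theta)+\{\gamma d_0+o(1)\}\Delta.$$

For example, $q=2$ gives $\gamma=1$ and $H(2)=0$. Thus for every $1\le s=o(n)$, the minimax squared error over $s$-sparse vectors is
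$$s\Big\{\max_{x>0}x^2\Phi(\tau-x)+o(1)\Big\},\qquad \tau\varphi(\tau)=s/n,$$
and the best hard threshold exceeds it by $2s+o(s)$. When $p>0$ and $\Lambda$ is of order one, Theorem 1 still applies, but we have no closed form for (2.2).

### 2.2. Weak ℓ_p balls

For weak balls the answer is explicit at every radius in (2.1).

**Theorem 2.** *Let $\Theta=\Theta^*_{p,\eta}$ and $\theta_j^*=\mu\wedge(n\eta/j)^{1/p}$. Uniformly over (2.1) and $0<p\le q-\epsilon_*$,*
$$\mathscr R(\Theta)=\big\{G(\theta^*)+\Delta H(d(\theta^*))\big\}\{1+o(\lambda^{-2})\}.$$
*The estimator (2.4) attains this risk with a suitable constant $u$.*

### 2.3. Reduction of an equivariant estimator to a threshold level

Zhang's lower bound controls the posterior under a uniform prior on permutations. Such priors also underlie the comparison of separable and equivariant rules by Greenshtein and Ritov (2009). We use the same symmetry, but extract a data-driven threshold from the estimator itself. Call an estimator *equivariant* if it commutes with all permutations and sign changes of the coordinates.

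**Proposition 1.** *Let $\Theta$ be either ball, under the conditions above, and fix $L,A>0$. For every equivariant $\delta$ there is a Borel function $u:\mathbb R^{n-1}\to[-1,L]$ such that*
$$R(c,\delta)\ge E_cF(c,u(Y))-\{qe^{-L}+o(1)\}\Delta$$
*for all $c\in\Theta_+$ with at most $\tau^Am$ nonzero entries. Here $Y$ lists the ordered absolute values of $X$ after one coordinate with mean zero is deleted. The $o(1)$ is uniform in $\delta$ and $c$.*

## 3. Proofs

Below, $\Theta$ is either ball and $n$ is large. The letter $K$ denotes constants depending only on quantities declared fixed. A term is *negligible* if it is uniformly smaller than every power of $1/\tau$. We first collect some elementary estimates.

**Scales.** The vector with $\lfloor n\eta\rfloor$ ones and all other entries zero belongs to $\Theta$. Also $m\le n\eta$ for strong balls, and $m\le\sum_j1\wedge(n\eta/j)^{q/p}\le n\eta q/(q-p)$ for weak balls. Hence
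$$\frac{n\eta}{2\lambda^q}\le m\le Kn\eta,\qquad \tau=\lambda+O\Big(\frac{\log\lambda}\lambda\Big),\qquad n\ge\tau^{-K}e^{\tau^2/2}.\tag{3.1}$$

The function $g_t$ is log-concave, and $\mu_t\varphi(t-\mu_t)=q\Phi(t-\mu_t)$. Since $\Phi/\varphi$ increases, both $\mu_t$ and $t-\mu_t$ increase with $t$. Thus $|\mu_t-\mu|\le|t-\tau|$. The sign of $g_\tau'$ gives $\sqrt{\log\tau}<a<2\sqrt{\log\tau}$, so
$$\varphi(a)\approx q/\tau,\qquad \bar\Phi(a)\approx q/(\tau a),\qquad \mu=\lambda-\sqrt{2\log\lambda}+O(1/a).\tag{3.2}$$
In particular $\mu<\lambda$, and every $\theta\in\Theta_+$ satisfies
$$\sum_i\theta_i^q\le m\lambda^q,\qquad d(\theta)\le q+o(1),\qquad \#\{i:\theta_i\ge\tau/2\}\le Km.\tag{3.3}$$

The function $Q(x)$ is nondecreasing and $Q(x)/x^q$ is nonincreasing. Together with (2.3), this gives
$$\Phi(a)Q(\mu)\le G^*\le Q(\mu),\qquad G^*\approx m\lambda^q\approx\lambda^2\Delta,\qquad r(\Theta)=G^*+O(\Delta).\tag{3.4}$$
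So a relative error $o(\lambda^{-2})$ is the same as an absolute error $o(\Delta)$.

**A Taylor formula.** We have $|\varphi'(z)|\le Ka/\tau$ for $z\ge a-2/a$. If $P(|T|>v)\le Ke^{-v/K}$ for all $v>0$, expansion on $\{|T|\le\sqrt\tau\}$ yields
$$E\Phi(b+T/\tau)=\Phi(b)+\varphi(b)ET/\tau+o(\tau^{-2}),\qquad b\ge a-1/a.\tag{3.5}$$

**Exceedance probabilities.** Put $\pi(x)=(x/\tau)^q\varphi(\tau-x)/a$, so that $\sum_i\pi(\theta_i)=\Lambda d(\theta)$. For $0\le x\le\mu+a^{-2}$ and $x'=x\wedge\mu$,
$$\big|P(|x+Z|>\tau)-\pi(x')\big|\le K\bar\Phi(\tau)+o(1)\frac{(x'/\tau)^q}{\tau a}.\tag{3.6}$$
Indeed, for $x\le1/\tau$ both terms are at most $K\bar\Phi(\tau)$. For $1/\tau<x\le\tau/2$ both are negligible. For $\tau/2<x\le\mu-1$ both are at most $2\varphi(a+1)/a=o(1/(\tau a))$. In the remaining range they are $O(1/(\tau a))$, and their ratio tends to one by Mills' ratio.

Since $n\bar\Phi(\tau)\le Km/\tau^2$, the right side of (3.6) sums to $o(\Lambda)$ when $x'$ runs over the entries of a vector in $\Theta_+$. The bound also holds with $\bar\Phi(\tau-x)$ in place of $P(|x+Z|>\tau)$.

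**Two auxiliary variables.** Define $V$ and $U$ by $P(V>v)=(1-w(v))^q$ and
$$P(U>v)=\min_z\{|1-z|^q+e^{-v}|z|^q\}=(1-w(v))^q+e^{-v}w(v)^q.\tag{3.7}$$
For $q=1$, $V=0$ and $U$ is standard exponential. For $q>1$, (3.7) equals $(1-w(v))^{q-1}$, and $w(V)$ has the Beta$(1,q)$ law. Both variables have exponential tails uniformly in $q\le q^*$. The mean logit of a beta variable and the substitution $z=w(v)$ give
$$EV=-\gamma,\qquad \int e^{-v}w(v)^qdv=1,\qquad EU=1-\gamma.\tag{3.8}$$
These identities also hold for $q=1$.

Finally, write $\rho(f,x)=E|f(x+Z)-x|^q$ and
$$\rho_0=2\tau^{q-1}\varphi(\tau)=q\Delta/n,\qquad B(x,u)=g_\tau(x)+(u-\gamma)x^q\varphi(\tau-x)/\tau.$$
Then $F(\theta,u)=\sum_i\{B(\theta_i,u)+\rho_0e^{-u}\}$.

**Lemma 1.** *Fix $L>0$. Let $f$ be an odd Borel function, let $\sigma=\rho(f,0)/\rho_0$, and let $u$ be $-\log\sigma$ clipped to $[-1,L]$. Uniformly in $f$ and $0<x\le\mu$,*
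$$\rho(f,x)\ge B(x,u)-J(x,\sigma)-o(x^q/\tau^2),$$
*where $J(x,\sigma)=\tau^{q-1}\varphi(\tau-x)(\sigma-e)_+/e$ for $x>\tau/2$, and $J(x,\sigma)=e^{2\tau^2/5}\rho_0\sigma$ for $x\le\tau/2$.*

*Proof.* Assume $\sigma<\infty$. Let $x>\tau/2$, $b=\tau-x$ and $\beta=e^u\varphi(b)/\{2\varphi(\tau)\}$. Since $f$ is odd, (3.7) gives
$$\begin{aligned}\rho(f,x)+\beta\rho(f,0)&\ge\int_0^\infty\big\{|f(y)-x|^q+e^{u-x(y-\tau)}|f(y)|^q\big\}\varphi(y-x)\,dy\\&\ge x^q\big\{E\Phi\big(b+(U+u)/x\big)-\Phi(-x)\big\}\\&=B(x,u)+\tau^{q-1}\varphi(b)+o(\tau^{q-2}).\end{aligned}$$
The last line uses (3.5), (3.8) and $b\varphi(b)=o(1)$. Now subtract $\beta\rho(f,0)=\tau^{q-1}\varphi(b)e^u\sigma$ and use $e^u\sigma\le1+(\sigma-e)_+/e$.

For $x\le\tau/2$, take $\beta=e^{2\tau^2/5}$ and integrate over the whole line:
$$\rho(f,x)+\beta\rho(f,0)\ge x^qP\big(U>x^2/2+xZ-2\tau^2/5\big).$$
The event holds when $Z\le\tau/2$ and $U>-\tau^2/40$, so its complement has negligible probability. Also $B(x,u)/x^q-1$ is negligible. □

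*Proof of Proposition 1.* By equivariance, $\delta_i(X)=f_{Y_i}(X_i)$, where $Y_i$ lists the ordered $|X_l|$, $l\ne i$, and each $f_y$ is odd. Let $\sigma(y)$ and $u(y)$ be the quantities of Lemma 1 for $f_y$. They do not depend on $c$.

Suppose $c_1,\dots,c_k$ are the nonzero entries of $c$. Then $ke^{2\tau^2/5}=o(n)$ and
$$R(c,\delta)=\sum_{j\le k}E\rho(f_{Y_j},c_j)+(n-k)\rho_0E\sigma(Y).\tag{3.9}$$
We may assume that this is finite. For $j\le k$, let
$$M_j=\frac1{n-k}\sum_{l>k}e^{c_jX_l-c_j^2/2}.$$
Tilting by any one summand restores the deleted mean $c_j$ at a null coordinate. Hence
$$E\psi(Y)=E[\psi(Y_j)M_j]\qquad\text{for all Borel }\psi\ge0.\tag{3.10}$$

We control $M_j$ by a truncated second moment, a standard device in sparse detection (Ingster, 1997). Let $\widetilde M_j\le M_j$ retain only the summands with $X_l\le\tau$. Its mean is $\Phi(\tau-c_j)\ge1-\omega$. The second moment of one truncated summand, divided by $n-k$, is
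$$v_j=e^{c_j^2}\Phi(\tau-2c_j)/(n-k).$$
For $c_j>\tau/2$, Mills' ratio bounds the numerator by
$$\frac{K\varphi(\tau-c_j)^2}{\varphi(\tau)(1+2c_j-\tau)}\le\frac K{\tau^3\varphi(\tau)}.$$
To see the last inequality, treat $c_j\le3\tau/4$ and $3\tau/4<c_j\le\mu$ separately. With (3.1), we obtain
$$v_j\le K/(m\tau^2)\ \text{ if }c_j>\tau/2,\qquad v_j\le e^{-\tau^2/5}\ \text{ if }c_j\le\tau/2.\tag{3.11}$$
The first case occurs only if $m\ge1/K$, so always $v_j\le K/\tau^2$.

Let $\Omega_j=\{M_j\ge1-2\omega\}$. Chernoff's method with $e^{-z}\le1-z+z^2/2$, $z\ge0$, gives
$$P(\Omega_j^c)\le e^{-\omega^2/(2v_j)}\le e^{-\tau/K}.$$
By (3.10), the total variation distance between $Y_j$ and $Y$ is at most $E(1-M_j)_+=o(1)$. Moreover, $E[\psi(Y_j);\Omega_j]\le E\psi(Y)/(1-2\omega)$.

Apply Lemma 1 on $\Omega_j$ and use $\rho\ge0$ elsewhere. The function $B(c_j,\cdot)$ is $O(c_j^q)$ and has oscillation $O(c_j^q/\tau^2)$ on $[-1,L]$. Therefore
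$$E\rho(f_{Y_j},c_j)\ge EB(c_j,u(Y))-\frac{EJ(c_j,\sigma(Y))}{1-2\omega}-o(c_j^q/\tau^2).$$
By (3.3) and $\sup_{b\ge a}b\varphi(b)=o(1)$,
$$\sum_{c_j>\tau/2}\tau^{q-1}\varphi(\tau-c_j)\le\Delta\{d(c)+o(1)\}\le(q+o(1))\Delta.$$
The terms $EJ$ with $c_j\le\tau/2$ sum to $o(\Delta)E\sigma(Y)$. Thus (3.9) gives
$$R(c,\delta)\ge\sum_jEB(c_j,u(Y))+(q-o(1))\Delta E\sigma(Y)-\tfrac12q\Delta E(\sigma(Y)-e)_+-o(\Delta).$$
The proposition follows from $\sigma\ge e^{-u}-e^{-L}+(\sigma-e)_+$. □

The next lemma bounds the risk of the smoothed threshold. Its last term will pay for the effect of large means on the counts $N_i$.

**Lemma 2.** *Fix $L>0$. Uniformly in $u\in[-1,L]$ and $x\ge0$, with $x'=x\wedge\mu$,*
$$\rho(\delta_u,x)\le B(x',u)+\rho_0e^{-u}+o\big(\rho_0+x'^q/\tau^2\big)-\frac{\tau^q}{5a^2}\bar\Phi(\tau-x)I\{x>\mu+a^{-2}\}.$$
*For fixed $q>1$, the same holds for $h_{\tau+u/\tau}$ with $\gamma$ replaced by $0$.*

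*Proof.* Write $X=x+Z$, $\delta=\delta_u(X)$ and $b=\tau-x$.

*Case 1: $x\le\tau/2$.* Let $D=\{|X|>\tau-\omega\}$. By convexity,
$$\rho(\delta_u,x)\le x^q+(1+\tau)^{q-1}x^qP(D)+(1+1/\tau)^{q-1}E|\delta|^q.$$
Both $P(D)$ and $E|\delta|^q\le E[|X|^q;D]$ are negligible. This settles $x\ge\tau^{-2}$. For smaller $x$, the density of $|X|$ at $y=\tau+v/\tau$ is at most $2\varphi(\tau)e^{-v+xy}$. By (3.8),
$$E|\delta|^q\le\rho_0\int(1+v_+/\tau^2)^qe^{1/\tau+v_+/\tau^3}W_u(\tau+v/\tau)^qe^{-v}dv\le\rho_0\{e^{-u}+o(1)\}.$$

In the other two cases $x>\tau/2$. On $\{X<-\tau+\omega\}$ we then have $|\delta-x|\le|Z|$ and $Z<-\tau$, so this event contributes negligibly. Elsewhere, with $W=W_u(X)$,
$$\delta-x=W(Z-a)-(1-W)x.\tag{3.12}$$

*Case 2: $\tau/2<x\le\mu+a^{-2}$.* Here $W>0$ implies $Z>a-2/a$, so
$$|\delta-x|^q\le x^q(1-W)^q+K\big(x^{q-1}|Z-a|+|Z-a|^q\big)I\{Z>a-2/a\}.$$
For $l\in\{1,q\}$, we have $E[|Z-a|^l;Z>a-2/a]\le K\varphi(a)/a^{l+1}=o(1/\tau)$. The last term therefore has mean $o(\tau^{q-2})$.

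Next, $E(1-W)^q=E\Phi(b+T/\tau)$, where $T$ is $V+u$ clipped to $[-\sqrt\tau,\sqrt\tau]$. By (3.5) and (3.8), $\rho(\delta_u,x)\le B(x,u)+o(\tau^{q-2})$. If $x>\mu$, we may replace $x$ by $\mu$, because $g_\tau(x)\le g_\tau(\mu)$ and $x^q\varphi(b)\approx\mu^q\varphi(a)$.

*Case 3: $x>\mu+a^{-2}$.* Convexity in (3.12) and $a\omega\to0$ give
$$\rho(\delta_u,x)\le x^q\Phi(b+\omega)+Ka^q\bar\Phi(b).$$
Both the last term and $B(\mu,u)-g_\tau(\mu)=O(\tau^{q-2})$ are $o(\tau^q\bar\Phi(b)/a^2)$. It suffices to show
$$x^q\Phi(b+\omega)\le g_\tau(\mu)-\tau^q\bar\Phi(b)/(4a^2).\tag{3.13}$$
For $b\le0$ the left side is at most $g_{\tau+\omega}(\tau)\approx\tau^q/2$, while $g_\tau(\mu)\approx\tau^q$.

For $b>0$, let $l(b)=\bar\Phi(a)+\varphi(a)(a-b)$ be the tangent to $\bar\Phi$ at $a$. From $x^q-\mu^q\le q\tau^{q-1}(a-b)$ and $q/\tau\le\varphi(a)/\Phi(a)$,
$$x^q\Phi(b+\omega)-g_\tau(\mu)\le\tau^q\big\{l(b)-\bar\Phi(b)+Ka\omega\bar\Phi(b)\big\}.$$
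At $b=a-a^{-2}$, Taylor's formula gives $\bar\Phi(b)-l(b)\ge\varphi(a)/(2a^3)\ge\bar\Phi(b)/(3a^2)$. Since $\bar\Phi$ is convex on $[0,a]$, the ratio $\bar\Phi/l$ is nonincreasing there. So $\bar\Phi(b)-l(b)\ge\bar\Phi(b)/(3a^2)$ for all $0<b\le a-a^{-2}$. This proves (3.13).

For hard thresholding, take $W_u(y)=I\{y>\tau+u/\tau\}$ and $T=u$, and replace $Z-a$ by $Z$. The cross term in Case 2 is absent because $W\in\{0,1\}$. The remaining error there is $O(a^{q-1}/\tau)=o(\tau^{q-2})$ for fixed $q>1$. The other steps are unchanged. □

*Proof of Theorem 1.* We prove the assertion for both kinds of ball. Fix $\epsilon\in(0,1)$, choose $L$ with $q^*e^{-L}\le\epsilon$, and put $\Lambda_0=2q^*(L+1)^2/\epsilon^2$.

*Step 1: a regular, nearly optimal rule.* Since $0\le d\le2q$, clipping $u$ to $[-1,L]$ increases $F$ by at most $\epsilon\Delta$. If $\Lambda\le\Lambda_0$, take a rule within $\epsilon\Delta$ of the infimum in (2.2) and clip it.

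If $\Lambda>\Lambda_0$, let $u(k)$ be $\log(q\Lambda/k)$ clipped to $[-1,L]$. It minimizes $uk/\Lambda+qe^{-u}$ on that interval. Hence
$$EF(\theta,u(\Pi_\theta))\le\min_{-1\le u\le L}F(\theta,u)+(L+1)\Delta E\Big|\frac{\Pi_\theta}\Lambda-d(\theta)\Big|\le\underline r+2\epsilon\Delta.\tag{3.14}$$
In both cases the rule has value at most $r(\Theta)+2\epsilon\Delta$ and satisfies
$$-1\le u(k)\le L,\qquad |u(k+1)-u(k)|\le K/(1\vee\Lambda).\tag{3.15}$$

*Step 2: the upper bound.* We show that (3.15) implies
$$R(\Theta,\hat\theta)\le\sup_{\theta\in\Theta_+}EF(\theta,u(\Pi_\theta))+o(\Delta).\tag{3.16}$$
By symmetry, take $\theta\in\Theta$ with nonnegative entries. Put $\theta_i'=\theta_i\wedge\mu$ and $\nu=\sum_i\bar\Phi(\tau-\theta_i)I\{\theta_i>\mu+a^{-2}\}$. Since $N_i$ is independent of $X_i$, Lemma 2 gives
$$R(\theta,\hat\theta)\le\sum_iE\big\{B(\theta_i',u(N_i))+\rho_0e^{-u(N_i)}\big\}+o(\Delta)-\frac{\tau^q\nu}{5a^2}.\tag{3.17}$$

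By (3.6), $\sum_j|P(|X_j|>\tau)-\pi(\theta_j')|\le2\nu+o(\Lambda)$. Also $\max_j\pi(\theta_j')=o(1)$. Bernoulli and Poisson variables with the same mean $z$ can be coupled with mean absolute difference at most $z^2$. Thus each $N_i$ can be coupled with $\Pi_{\theta'}$ so that
$$E|N_i-\Pi_{\theta'}|\le2\nu+o(1\vee\Lambda).$$
As functions of $u\ge-1$, the summands in (3.17) have Lipschitz constants adding up to at most $5q\Delta$. By (3.15), replacing every $N_i$ by $\Pi_{\theta'}$ costs at most
$$K\Delta\nu/\Lambda+o(\Delta)=Ka\tau^{q-1}\nu+o(\Delta).$$
The last term of (3.17) absorbs $Ka\tau^{q-1}\nu$. This proves (3.16).

*Step 3: sparse configurations.* There is a constant $A$ with the following property. For each $\theta\in\Theta_+$, some $c\in\Theta_+$ has at most $\tau^Am$ nonzero entries and satisfies
$$G(c)\ge G(\theta)-o(\Delta),\qquad d(c)=d(\theta)+o(1).\tag{3.18}$$
For $p=0$, take $c=\theta$.

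For a strong ball with $p>0$, consider the entries not exceeding $\tau/2$. Keeping their sum of $p$th powers fixed, make all but at most one of them equal to $0$ or $\tau/2$. By convexity their sum of $q$th powers does not decrease. Since $\bar\Phi(\tau/2)$ and $\varphi(\tau/2)$ are negligible, (3.18) holds. At most $Km+1\le\tau^{q^*+1}m$ entries are nonzero.

For a weak ball, keep the $\lceil\tau^{A'}n\eta\rceil$ largest entries. The $q$th powers of the others sum to at most $Kn\eta\tau^{-A'(q/p-1)}$. By (3.1), this is $o(\Delta)$ if $A'\epsilon_*/q^*>2$, and $A=A'+q^*+1$ suffices.

*Step 4: the lower bound.* The loss is convex, so averaging over signed permutations does not increase the maximum risk. It is enough to consider an equivariant $\delta$. Let $u$ be its function from Proposition 1. With $c$ as in Step 3,
$$R(\Theta,\delta)\ge E_cF(\theta,u(Y))-(\epsilon+o(1))\Delta\qquad\text{for all }\theta\in\Theta_+.\tag{3.19}$$
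If $\Lambda>\Lambda_0$, minimize $F$ in $u$ and maximize in $\theta$. By (3.14), this gives $R(\Theta,\delta)\ge r(\Theta)-(3\epsilon+o(1))\Delta$.

Now let $\Lambda\le\Lambda_0$. Then $m\le\Lambda_0\tau a$, and $c$ has $k\le\tau^{A+2}$ nonzero entries, say the first $k$. Put $I_j=I\{X_j>\tau\}$ for $j\le k$. We change the law of $Y$ in three stages, each by $o(1)$ in total variation.

First, condition on all the $I_j$, and successively replace each $X_j$ with $I_j=0$ by a standard normal variable. Pool such an $X_j$ with the $n-k-1$ null coordinates used in $Y$. Relative to $n-k$ standard normal variables, the unordered pool has density $\widetilde M_j/\Phi(\tau-c_j)$. One replacement therefore costs at most $\sqrt{v_j}$. By (3.11), the total cost is at most $K\sqrt m/\tau+ke^{-\tau^2/10}=o(1)$.

Second, replace each $X_j$ with $I_j=1$ by $\tau+\xi_j/a$, with independent standard exponential $\xi_j$. The probability that $I_j=1$ for some $j$ with $c_j\le\mu-1$ is at most $Km\bar\Phi(a+1)+k\bar\Phi(\tau/2)=o(1)$. For $b=\tau-c_j\in[a,a+1]$, the conditional density of $a(X_j-\tau)$ is $\varphi(b+z/a)/\{a\bar\Phi(b)\}$ on $z>0$. By Scheffé's lemma it tends to $e^{-z}$ in $L_1$, uniformly in $b$. Finally, (3.6) and (3.18) give
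$$\sum_jEI_j=\Lambda d(\theta)+o(1)=O(1),$$
so the total cost is $o(1)$.

Third, replace $\sum_jI_j$ by $\Pi_\theta$. This costs $o(1)$ by the last display and the Bernoulli–Poisson coupling.

The resulting law is that of $\widetilde Y_{\Pi_\theta}$. Here $\widetilde Y_l$ lists the ordered absolute values of $n-1$ independent variables, of which $l\wedge(n-1)$ are distributed as $\tau+\xi_1/a$ and the others are standard normal. The sequence $\bar u(l)=Eu(\widetilde Y_l)$ does not depend on $\theta$. The function $F(\theta,\cdot)$ is convex and has oscillation $O(\Delta)$ on $[-1,L]$. So (3.19) and Jensen's inequality give
$$R(\Theta,\delta)\ge\sup_{\theta\in\Theta_+}EF(\theta,\bar u(\Pi_\theta))-(\epsilon+o(1))\Delta\ge r(\Theta)-(\epsilon+o(1))\Delta.$$
Letting $\epsilon\to0$ slowly in Steps 1, 2 and 4 and using (3.4) proves the theorem. □

*Proof of Corollary 1.* The two approximations follow from Theorem 1, (3.2), (3.4) and the two monotonicity properties of $Q$.

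At $\eta=1/n$ and $p>0$, all entries are at most one, so $d(\theta)$ is negligible and $\underline r\ge R(\Theta,0)-o(\Delta)$. Thus zero is minimax within a factor $1+o(1/\log n)$. A smaller ball is $x\Theta$ with $x<1$. Since $xX+\sqrt{1-x^2}\,Z'\sim N(x\theta,I_n)$ for independent $Z'\sim N(0,I_n)$, we have $\mathscr R(x\Theta)\ge x^q\mathscr R(\Theta)$. On the other hand, $R(x\Theta,0)=x^qR(\Theta,0)$. □

*Proof of Corollary 2.* Let $S(t)=\max_\Theta\sum_ig_t(|\theta_i|)$, where $t=\tau+z/\tau$ with $z$ bounded. Any nonnegative maximizer $\theta$ has entries at most $\mu_t$. We claim that, uniformly over such maximizers,
$$\sum_i\theta_i^q\varphi(t-\theta_i)=\tau\Delta\{d_0+o(1)\}.\tag{3.20}$$

In case (a), $m$ entries equal $\mu_t$, and (3.20) follows from (3.2).

In case (b), $n\eta\approx m\tau^p$. Let $x_0$ maximize the log-concave function $\chi(x)=x^{q-p}\Phi(t-x)$. As in (3.2), $\varphi(t-x_0)\approx(q-p)/\tau$. For bounded $s$,
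$$(\log\chi)'(x_0+s/a)=(q-p)\{1-e^s+o(1)\}/\tau.$$
So for each fixed $\zeta>0$, we have $1-\chi(x)/\chi(x_0)\ge1/(K\tau a)$ whenever $|x-x_0|\ge\zeta/a$. Comparison with $\lfloor n\eta/x_0^p\rfloor$ entries equal to $x_0$ gives
$$\Big(n\eta-\sum_i\theta_i^p\Big)+\sum_i\theta_i^p\{1-\chi(\theta_i)/\chi(x_0)\}\le\tau^p.$$
Hence the entries within $\zeta/a$ of $x_0$ use all but $O(\tau^{p+1}a)=o(n\eta)$ of the budget $n\eta$. The other entries contribute $o(\tau\Delta)$ to (3.20), because $\varphi(t-\theta_i)\le K/\tau$. Letting $\zeta\to0$ proves (3.20).

In case (c), $m\approx k+y^q$ and $k=o(\tau a)$. Order the entries decreasingly and put $s_i=(\theta_i/\mu_t)^p\le1$. The constraint, and comparison with $k$ entries $\mu$ and one entry $y\mu$, give
$$\sum_is_i\le k+y^p+o(1),\qquad \sum_is_i^{q/p}\ge k+y^q-o(1).$$
Suppose $\sum_{i\le k}s_i\le k-\zeta$ for a small fixed $\zeta>0$. Then $(s_i)$ is weakly majorized by $(1,\dots,1,1-\zeta,y^p+\zeta+o(1),0,\dots)$. By strict convexity, this contradicts the second inequality. Thus $\sum_{i\le k}s_i=k-o(1)$, and the two inequalities force $s_{k+1}=y^p+o(1)$.

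At a maximum, $\theta_i^{q-p}\{q\Phi(t-\theta_i)-\theta_i\varphi(t-\theta_i)\}$ is the same for all positive entries. Comparing $i\le k$ with $k+1$ yields $\tau\varphi(t-\theta_i)=q(1-y^{q-p})+o(1)$. For $i>k$, $\varphi(t-\theta_i)$ is negligible. This proves (3.20).

The function $S$ is Lipschitz, and its derivative equals the left side of (3.20) wherever it exists. Integration and (3.5) give
$$\max_{\theta\in\Theta_+}\{G(\theta)+z\Delta d(\theta)\}\le S(\tau+z/\tau)+o(\Delta)=G^*+\{zd_0+o(1)\}\Delta.\tag{3.21}$$
Take $u=\log(q/d_0)$ and $z=u-\gamma$. By (3.16), the maximum risk of (2.4) is at most $G^*+\{H(d_0)+o(1)\}\Delta$. Theorem 1, (2.3) and (3.20) at $t=\tau$ give the matching lower bound.

Now let $q>1$. Lemma 2 and (3.21) with $z=u$ give
$$R(\Theta,h_{\tau+u/\tau})\le G^*+\{H(d_0)+\gamma d_0+o(1)\}\Delta.$$
For the converse, apply Step 3 to a maximizer of $G$, obtaining $c$ with $n_0\approx n$ zero entries. Then
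$$R(c,h_t)\ge D(t):=\sum_ic_i^qP(|c_i+Z|\le t)+n_0E[|Z|^q;|Z|>t].$$
There are four ranges of $t$.

- For $t=\tau+u/\tau$ with $-1\le u\le L$, we have $D(t)=G^*+\Delta\{ud_0+qe^{-u}+o(1)\}$. This is at least the required value.
- For larger $t$, the first sum is at least $G^*+\Delta\{Ld_0-o(1)\}$. This suffices for large fixed $L$.
- For $\tau-1\le t\le\tau-1/\tau$, the function $D$ decreases, since
$$D'(t)/\varphi(t)\le m\lambda^q(e^{\mu t-\mu^2/2}+1)-2n_0t^q\le2n\tau^q\{e^{-1}-1+o(1)\}.$$
- For $t<\tau-1$, we have $D(t)\ge n_0\bar\Phi(\tau-1)$, which is of larger order than $m\tau^q$.

Together these give the matching lower bound. □

*Proof of Theorem 2.* Since $g_t$ increases on $[0,\mu_t]$ and then decreases, the maximizer in $S(t)$ is $\theta_j=\mu_t\wedge(n\eta/j)^{1/p}$, up to order and signs. For $t=\tau+O(1/\tau)$, uniformly in $j$,
$$\theta_j\approx\theta_j^*,\qquad \varphi(t-\theta_j)=\varphi(\tau-\theta_j^*)+O(a/\tau^2).$$
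Thus (3.20), and hence (3.21), holds with $d_0=d(\theta^*)$ and $G^*=G(\theta^*)$.

Apply (3.16) to the constant $\log(q/d_0)$ clipped to $[-1,L]$. The maximum risk is at most $G(\theta^*)+\{H(d_0)+qe^{-L}+o(1)\}\Delta$. The lower bound in the proof of Theorem 1, together with (2.3), gives $\mathscr R(\Theta)\ge G(\theta^*)+\{H(d_0)-o(1)\}\Delta$. Let $L\to\infty$ slowly and use (3.4). □
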